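\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,array,microtype,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Zb}{\mathbb Z}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\cI}{\mathcal I}
\newcommand{\IP}{\mathcal I_{\mathrm P}}
\newcommand{\Iopt}{\mathcal I^{\star}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sinc}{sinc}

\title{\textbf{The Information Cost of Poisson Sampling:\\
A $\log\log\mathrm{SNR}$ Law for Stationary Gaussian Processes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
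\noindent We compare Poisson sampling of a stationary process with the best
stationary, nonadaptive sampling clock designed for that process. For Gaussian
inputs with a spectral density, observed in independent Gaussian noise, the
worst-case loss of mutual information is $\log\log(e+\snr)+O(1)$ nats per sample.
The bound is uniform over all spectral densities, with no assumption on
bandwidth or on the shape of the spectrum, and the ideal lowpass spectrum attains
it. If the Poisson rate is raised by a factor $1+\delta$, $0<\delta\le1$, the
worst-case loss is $\log\min\{1/\delta,\log(e+\snr)\}+O(1)$, which stays bounded
as the signal-to-noise ratio grows.

\noindent The proof rests on a determinant inequality. For any $n$ integer
frequencies and $(1+\delta)n$ independent uniform points, the logarithms of the
singular values of the Fourier matrix have expected average at least
$\log(\delta\sqrt n)-O(1)$. It follows that at any fixed multiple of the Landau
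rate greater than one, the posterior variance under Poisson sampling is of the
order of the noise variance in probability, uniformly in the spectrum and the
signal power.

\noindent For finite-state inputs observed through discrete memoryless channels
the answer is different. Poisson sampling secures a fraction $1-1/e$ of the best
information rate, by a standard submodularity argument, and we show that no single
stationary clock of the same rate secures more for all such inputs.
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that a stationary process is to be measured through a noisy channel at a
prescribed average rate. A designer who knows the law of the process can adapt the
sampling times to it. A Poisson clock uses no such knowledge. Gorle and
Weissman~\cite{gw} showed that this clock has an exact information--estimation
calculus: the derivative of mutual information with respect to the sampling rate
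is a smoothing loss. Two questions remain. How much information is given up by
choosing the Poisson clock? At what rate does its smoothing loss become small?

\noindent We answer both for Gaussian processes with a spectral density. Let
$\Iopt(\rho)$ be the largest information rate obtained by a stationary clock of
rate $\rho$ that may depend on the spectrum but is independent of the sample path.
Let $\IP(\gamma)$ be the information rate of the Poisson clock of rate $\gamma$.
Our main result is that, for $0\le\delta\le1$,
\[
\sup_{S:\ \int S=\snr}\
\frac{\Iopt(\rho)-\IP\big((1+\delta)\rho\big)}{\rho}
=\log\min\Big\{\frac1\delta,\ \log(e+\snr)\Big\}+O(1).
\]
The supremum is over all spectral densities $S$ with the given power, the noise
has unit variance, and the $O(1)$ term is bounded by an absolute constant. A
sample can carry $\frac12\log(1+\snr)$ nats. At equal rates, the Poisson clock
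therefore loses at most the logarithm of that amount, plus a constant. Logarithms
are natural throughout, and $1/0=\infty$.

\subsection{Main results and scope}

The main theorem is stated in Section~\ref{sec:main}. It compares both information
rates with an explicit functional of the spectrum. The spectrum may have unbounded
support, arbitrarily many bands, and arbitrary dynamic range.

The central step is a lower bound on the determinant of a random Fourier matrix
that holds for every set of frequencies (Section~\ref{sec:det}). We show that the
gain from one more random sample, plus the average gain from the $k$ lowest
frequencies, is at least $\log(k/e)$. Iterating this inequality, with $k$ adapted
to the current excess of samples over frequencies, gives the bound. Concavity
transfers it to continuous time (Section~\ref{sec:lower}). An estimate of
logarithmic energy gives the matching converse for the lowpass spectrum
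(Section~\ref{sec:lowpass}).

The information--estimation identity then locates a threshold in the smoothing
loss at the Landau rate, the measure of the support of the spectrum. At a fixed
multiple of this rate greater than one, the loss is bounded independently of the
signal power. For flat spectra and a fixed multiple less than one, it is within a
constant of its value with no observations (Section~\ref{sec:threshold}).

Gaussianity matters here. For finite-state inputs, the setting of~\cite{gw}, every
stationary clock loses a fraction arbitrarily close to $1/e$, or more, on some
input, and the Poisson clock never loses more than $1/e$
(Section~\ref{sec:finite}).

All clocks in this paper are stationary and nonadaptive, and they sample the
process pointwise, without analog preprocessing. For Gaussian inputs we determine
the worst-case loss of the Poisson clock. We do not claim that it is the best
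spectrum-blind clock for that class.

\subsection{Relation to prior work}

The rate-derivative identity comes from~\cite{gw}, which builds on the Gaussian and
Poisson relations of~\cite{gsv,aw}. Poisson sampling has long been known to avoid
aliasing, in the sense that it identifies the spectrum~\cite{ss}. Our question is
how much it reveals about the sample path.

Landau~\cite{landau} proved that stable sampling requires a density at least equal
to the measure of the spectrum. Olevskii and Ulanovskii~\cite{ou} and Matei and
Meyer~\cite{mm} constructed single sets that sample stably every compact spectrum
of smaller measure. Their stability constants depend on the spectrum,
and~\cite{ou} shows that compactness cannot be dropped. Mutual information
measures a geometric mean of singular values, whereas stability concerns the
smallest one. This is why a bound uniform in the spectrum is possible here.

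The uniform results for independent random samples that we know of use matrix
concentration~\cite{rudelson,tropp}. This includes the spectrum-blind method of
Avron et al.~\cite{avron}, whose sample count is optimal up to logarithmic
factors. Matrix concentration applies equally to Walsh functions, for which
$(1+\delta)n$ samples can miss a constant fraction of the $n$ dimensions
(Remark~\ref{rem:walsh}). It therefore cannot by itself give a loss of
$o(\log\snr)$ per sample. Chen, Goldsmith and Eldar~\cite{cge} found the minimax
capacity loss of spectrum-blind sampling for multiband channels, with samplers
that include analog modulation and filtering. Limiting spectra of Fourier
submatrices are known when the frequencies are also random~\cite{tcsv}. For
consecutive frequencies, limiting moments and extreme singular values were studied
in~\cite{rd,tw}. To our knowledge, neither the determinant bound for arbitrary
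frequencies nor the $\log\log\snr$ law has appeared before.

Several ingredients are classical. Bounding a logarithmic integral by an extreme
coefficient is the basic inequality for Mahler measure~\cite{mahler}. Our spectral
benchmark is a continuous version of the majorization bound of Viswanath and
Anantharam~\cite{va}. Smoothing the logarithmic kernel is a standard device for
log-gases. The guarantee $1-1/e$ is the correlation-gap argument
of~\cite{ccpv,adsy}, applied to the submodular information function
of~\cite{kg}.

Section~\ref{sec:model} sets up the model, and
Sections~\ref{sec:main}--\ref{sec:finite} contain the results.
Section~\ref{sec:overview} tabulates them, Section~\ref{sec:examples} gives
examples, and Section~\ref{sec:discussion} concludes. Two longer proofs are in the
appendices.

\section{Sampling model and information rates}\label{sec:model}

Let $X=(X_t)_{t\in\R}$ be stationary. A sample at time $t$ is the output of a fixed
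channel with input $X_t$, and samples are conditionally independent given $X$. We
consider two classes of models.

In the \emph{finite-state model}, $X$ takes finitely many values and has
right-continuous paths with left limits. The channel is a discrete memoryless
channel (DMC) with finite alphabets.

In the \emph{Gaussian model}, $X$ is a real, centered Gaussian process with
covariance
\[
r(t)=\int_\R S(\xi)\chi(\xi t)\,d\xi,\qquad \chi(x)\triangleq e^{2\pi ix},
\]
where $S\ge0$ is even and integrable. A sample is $X_t$ plus independent standard
Gaussian noise, and $\snr\triangleq\int S$.

\noindent For a finite multiset $\tau$ of times, let $Z_\tau$ be the samples and put
$f(\tau)=I(X;Z_\tau)$. By conditional independence, the increment
\[
f(\tau+t)-f(\tau)=H(Z_t|Z_\tau)-H(Z_t|X)
\]
is nonnegative and nonincreasing in $\tau$. Here $Z_t$ is a fresh sample, and $H$
is differential entropy in the Gaussian model. In particular, every increment is
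at most $f(\{0\})<\infty$, and $f$ is subadditive.

A \emph{clock} is a stationary point process $\Pi$ on $\R$, possibly with repeated
points, that is independent of $X$ and of the channel noise. Its rate is the
expected number of points per unit time, assumed finite. Periodic and multicoset
patterns become clocks after a uniform random shift. The sampling times are known
to the observer. By subadditivity, the information rate
\begin{equation}
\cI_\Pi\triangleq\lim_{T\to\infty}\frac1T\,\E f\big(\Pi\cap[0,T)\big)
\end{equation}
exists. Let $\Iopt(\rho)$ be its supremum over clocks of rate at most $\rho$, and
let $\IP(\gamma)$ be its value for the Poisson clock of rate $\gamma$.

Since increments are bounded and a Poisson count has fluctuations of order
$\sqrt T$,
\begin{equation}\label{eq:depois}
\IP(\gamma)=\lim_{T\to\infty}\frac1T\,\E f(\{t_1,\dots,t_m\}),
\qquad m=\lceil\gamma T\rceil,
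\end{equation}
where the $t_j$ are independent and uniform on $[0,T)$.

In the Gaussian model, let $V_\gamma$ be the conditional variance of $X_0$ given
the entire two-sided Poisson record of rate $\gamma$. It is a function of the
sampling times. The smoothing KL loss of~\cite{gw}, per unit time, becomes
$\frac12\E\log(1+V_\gamma)$.

\begin{lemma}[Rate derivative, after~\cite{gw}]\label{lem:deriv}
Let $P_\gamma$ be a Poisson process of rate $\gamma$ on $[0,T)$, and let
$J_T(\gamma)=\E f(P_\gamma)$. In both models,
\begin{equation}\label{eq:deriv}
J_T'(\gamma)=\int_0^T\E\big[f(P_\gamma+t)-f(P_\gamma)\big]\,dt .
\end{equation}
In the Gaussian model,
\begin{equation}\label{eq:smooth}
\IP(\gamma)=\frac12\int_0^\gamma\E\log(1+V_\alpha)\,d\alpha,
\end{equation}
and the integrand is nonincreasing in $\alpha$.
\end{lemma}

\begin{proof}
Let $a_m$ be the mean of $f$ on $m$ independent uniform times. It grows at most
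linearly, so $J_T(\gamma)=\sum_m e^{-\gamma T}(\gamma T)^ma_m/m!$ can be
differentiated termwise. This gives \eqref{eq:deriv}.

In the Gaussian model the increment at $t$ is $\frac12\log(1+V)$, where $V$ is the
conditional variance of $X_t$. It has the law of the conditional variance of $X_0$
given the samples in $[-t,T-t)$, which decreases to $V_\gamma$ as both endpoints
recede. Dividing by $T$ and using bounded convergence gives \eqref{eq:smooth}.
Monotonicity holds because further samples reduce conditional variance.
\end{proof}

\noindent For $m$ sampling times in the Gaussian model,
\begin{equation}\label{eq:logdet}
f(\tau)=\tfrac12\log\det(I+K),\qquad K=\big(r(t_i-t_j)\big)_{i,j\le m}.
\end{equation}
We use this formula to define $f$ and the information rates also when $S$ is not
even. On positive semidefinite Hermitian matrices, $\log\det(I+K)$ is increasing
and concave. Its gradient has operator norm at most one, so
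\begin{equation}\label{eq:lip}
\big|\log\det(I+K)-\log\det(I+K')\big|
\le\|K-K'\|_{\mathrm{tr}}\le\sqrt m\,\|K-K'\|_{\mathrm{HS}} .
\end{equation}
If $K$ and $K'$ come from spectra $S$ and $S'$, splitting $S-S'$ into its positive
and negative parts shows that $\|K-K'\|_{\mathrm{tr}}\le m\|S-S'\|_1$. Hence every
$\cI_\Pi$ is continuous in $S\in L^1$. We will approximate $S$ by \emph{step
spectra}, which equal a constant $S_Q>0$ on each of finitely many cells
$Q=[jh,(j+1)h)$ of a common length $h$, and vanish elsewhere.

\section{The sampling theorem for Gaussian inputs}\label{sec:main}

Define the spectral benchmark
\begin{equation}\label{eq:Phi}
\Phi(\rho)\triangleq\sup\left\{\frac12\int p(\xi)
\log\Big(1+\frac{\rho S(\xi)}{p(\xi)}\Big)d\xi:\
0\le p\le1,\ \int p\le\rho\right\},
\end{equation}
where the integrand is zero when $p(\xi)=0$. One may read $p(\xi)$ as the share of
a sampling dimension assigned to frequency $\xi$. The benchmark is Lipschitz in
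$S\in L^1$. Jensen's inequality and the substitution $p\mapsto\theta p$ give
\begin{equation}\label{eq:Phi-facts}
\Phi(\rho)\le\frac\rho2\log(1+\snr),\qquad
\Phi(\theta\rho)\ge\theta\Phi(\rho)\quad(0\le\theta\le1).
\end{equation}
If $S$ vanishes outside a set of measure at most $\rho$, then
$\Phi(\rho)=\frac12\int\log(1+\rho S)$.

\begin{theorem}[Information cost of Poisson sampling]\label{thm:main}
In the Gaussian model, let $\rho>0$, $0\le\delta\le1$, and
\[
\kappa\triangleq\min\{1/\delta,\ \log(e+\snr)\}.
\]
For every spectral density,
\begin{equation}\label{eq:main}
\boxed{\
\Iopt(\rho)\le\Phi(\rho)\le\IP\big((1+\delta)\rho\big)+\rho\,(\log\kappa+8).\ }
\end{equation}
There is an absolute constant $C$ such that, for the spectrum that is flat on
$[-\rho/2,\rho/2]$ and zero elsewhere,
\begin{equation}\label{eq:main-conv}
\boxed{\
\Iopt(\rho)\ge\IP\big((1+\delta)\rho\big)+\rho\,(\log\kappa-C).\ }
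\end{equation}
\end{theorem}

\noindent We prove the first inequality of \eqref{eq:main} now. The second is proved
in Sections~\ref{sec:det} and~\ref{sec:lower}, and \eqref{eq:main-conv} in
Section~\ref{sec:lowpass}.

\begin{proposition}[Bound for every clock]\label{prop:upper}
In the Gaussian model, every clock of rate at most $\rho$ satisfies
$\cI_\Pi\le\Phi(\rho)$.
\end{proposition}

\begin{proof}
By continuity, assume that $S$ is a step spectrum. If its support has measure at
most $\rho$, put $\theta=0$ and $p=\mathbf 1\{S>0\}$. Otherwise choose $\theta>0$ so
that $p=\min\{1,\rho S/\theta\}$ has integral $\rho$. Define
\[
c=\log(1+\theta)-\frac\theta{1+\theta}\ge0,\qquad
g(x)=\begin{cases}x/(1+\theta),&0\le x\le\theta,\\ \log(1+x)-c,&x\ge\theta.\end{cases}
\]
The function $g$ is increasing and concave, with $0\le g(x)\le x$ and
$\log(1+x)\le c+g(x)$. Moreover $cp+g(\rho S)=p\log(1+\rho S/p)$ pointwise, so
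\begin{equation}\label{eq:dual}
c\rho+\int g(\rho S)\le2\Phi(\rho).
\end{equation}

Let $\tau=\Pi\cap[0,T)$. Then $2f(\tau)\le c|\tau|+\tr g(K)$. The matrix $K$ is the
Gram matrix of the functions $v_t(\xi)=\sqrt{S(\xi)}\,\chi(\xi t)$, so it has the
same nonzero eigenvalues as the operator $\sum_{t\in\tau}v_tv_t^*$. On the support
of $S$, use the orthonormal basis $h^{-1/2}\mathbf 1_Q(\xi)\chi(j\xi/h)$, indexed by
cells $Q$ and integers $j$. With $\sinc x=\sin(\pi x)/(\pi x)$, the diagonal entries
of the operator are
\[
d_{Q,j}=S_Q\sum_{t\in\tau}h\sinc^2(ht-j).
\]
By stationarity, $\E d_{Q,j}\le\rho S_Qc_j$, where
$c_j=\int_0^{hT}\sinc^2(u-j)\,du\le1$. The sum of $c_j$ over $j\notin[0,hT]$ is
$O(\log T)$. Concavity of $g$ gives $\tr g(K)\le\sum_{Q,j}g(d_{Q,j})$, and then
\[
\E\tr g(K)\le\sum_Q\big[(hT+1)\,g(\rho S_Q)+\rho S_Q\,O(\log T)\big].
\]
Divide by $T$, let $T\to\infty$, and apply \eqref{eq:dual}.
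\end{proof}

\section{Determinants of random Fourier matrices}\label{sec:det}

Let $\Lambda=\{\lambda_1<\dots<\lambda_n\}$ be any set of integers, and define the
row vector
\[
u(x)=\big(\chi(\lambda_1x),\dots,\chi(\lambda_nx)\big).
\]
Let $A$ be the $m\times n$ matrix with rows $u(x_1),\dots,u(x_m)$, where the $x_j$
are independent and uniform on $[0,1)$.

\begin{theorem}[Determinant bound for arbitrary frequencies]\label{thm:det}
If $m\ge n\ge1$, then
\begin{equation}\label{eq:over}
\boxed{\ \E\log\det(A^*A)\ge n\log n+2n\log\frac{m-n+1}{m}-6m.\ }
\end{equation}
If $1\le m\le n$, then
\begin{equation}\label{eq:under}
\boxed{\ \E\log\det(AA^*)\ge m\log n+2m\log\frac{n-m+1}{n}-3m.\ }
\end{equation}
\end{theorem}

\noindent We use one fact from complex analysis. If a trigonometric polynomial
$q(x)=\sum_{j\ge j_0}q_j\chi(jx)$ has $q_{j_0}\ne0$, then Jensen's formula gives
\begin{equation}\label{eq:jensen}
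\int_0^1\log|q(x)|\,dx\ge\log|q_{j_0}|.
\end{equation}
When $m=n$, expand $\det A$ along its last row and apply \eqref{eq:jensen} in $x_n$.
This removes one point and the lowest frequency. Repeating the step gives
\begin{equation}\label{eq:square}
\E\log|\det A|^2\ge0\qquad(m=n).
\end{equation}
In particular, every square submatrix of $A$ is almost surely invertible, for any
$m$ and $n$. The bound \eqref{eq:square} misses the term $n\log n$ entirely. We
recover that term by removing frequencies in blocks.

\subsection{One sample against a block of frequencies}

\begin{lemma}[Block form of Jensen's formula]\label{lem:block}
Let $G$ be a positive semidefinite $n\times n$ matrix. Let $B$ index the $k$ lowest
frequencies, and suppose that the principal submatrix $G_{BB}$ is invertible. Then
\begin{equation}\label{eq:block}
\int_0^1\log\big(u(x)Gu(x)^*\big)\,dx\ \ge\ \frac1k\log\det G_{BB}+\log\frac ke .
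\end{equation}
\end{lemma}

\begin{proof}
Put $\Delta_B(y)=\det(\chi(\lambda_iy_j))_{i,j\le k}$. Its $k!$ monomials are
orthonormal on $[0,1)^k$, so we can fix $y_1,\dots,y_k$ with
$|\Delta_B(y)|^2\ge k!$. Let $U(x)$ be the $k\times n$ matrix with rows $u(x+y_j)$.

Set $R=G_{\cdot B}G_{BB}^{-1}$. This is an $n\times k$ matrix whose first $k$ rows
form the identity. Positivity of the Schur complement says that
$G\succeq RG_{BB}R^*$. Together with Hadamard's inequality, this gives
\begin{equation}\label{eq:hadamard}
\prod_{j=1}^ku(x+y_j)Gu(x+y_j)^*
\ge\det\big(U(x)GU(x)^*\big)
\ge\det G_{BB}\,\big|\det(U(x)R)\big|^2 .
\end{equation}
By the Cauchy--Binet formula,
\[
\det(U(x)R)=\sum_{|J|=k}\chi\Big(x\sum_{i\in J}\lambda_i\Big)
\det U(0)_{\cdot J}\,\det R_{J\cdot}.
\]
Only $J=B$ attains the lowest frequency in this sum, and its coefficient is
$\Delta_B(y)$. Take logarithms in \eqref{eq:hadamard} and integrate over $x$. Each of
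the $k$ factors on the left contributes the integral in \eqref{eq:block}. By
\eqref{eq:jensen}, the right side contributes at least $\log\det G_{BB}+\log k!$.
Finally, $k!\ge(k/e)^k$.
\end{proof}

\noindent Write $F^+(m,\Lambda)=\E\log\det(A^*A)$ for $m\ge n$ and
$F^-(m,\Lambda)=\E\log\det(AA^*)$ for $m\le n$. Empty determinants equal one. Both
quantities are finite, by \eqref{eq:square} and Cauchy--Binet.

\begin{lemma}[Removing one sample]\label{lem:rec}
Let $B$ consist of the $k$ lowest frequencies, $1\le k\le n$. Then
\begin{equation}\label{eq:rec}
F^\pm(m,\Lambda)\ge\Big(1-\frac1k\Big)F^\pm(m-1,\Lambda)
+\frac1kF^\pm(m-1,\Lambda\setminus B)+\log\frac ke ,
\end{equation}
where the sign $+$ applies when $m-1\ge n$, and the sign $-$ when
$0\le m-1\le n-k$.
\end{lemma}

\begin{proof}
Let $A_0$ consist of the first $m-1$ rows of $A$, and let $A_1$ be $A_0$ with the
columns in $B$ deleted. Write $u=u(x_m)$.

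In the first case put $G=(A_0^*A_0)^{-1}$. The matrix determinant lemma and Jacobi's
identity for complementary minors give
\[
\det(A^*A)=\det(A_0^*A_0)\,(1+uGu^*),\qquad
\det G_{BB}=\frac{\det(A_1^*A_1)}{\det(A_0^*A_0)} .
\]
In the second case put $G=I-A_0^*(A_0A_0^*)^{-1}A_0$. A Schur complement and the
identity $\det(I-PQ)=\det(I-QP)$ give
\[
\det(AA^*)=\det(A_0A_0^*)\,uGu^*,\qquad
\det G_{BB}=\frac{\det(A_1A_1^*)}{\det(A_0A_0^*)} .
\]
In both cases, apply Lemma~\ref{lem:block} conditionally on $A_0$ and take
expectations.
\end{proof}

\subsection{Choosing the block size}

Inequality \eqref{eq:rec} describes a random walk. Each step removes one sample and,
with probability $1/k$, removes $k$ frequencies. The difference between the two
counts is a martingale. A large $k$ earns a large reward $\log(k/e)$ but makes this
difference fluctuate. We take $k$ proportional to the square of the difference, so
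that its logarithm has a small drift.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
We use the inequality $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$. It shows that a random
variable $D'\ge D/2$ with mean $D$ and variance $k-1$ satisfies
\begin{equation}\label{eq:drift}
\E\log D'\ge\log D-\frac{k-1}{D^2}.
\end{equation}

\emph{More samples than frequencies.} Fix $M\ge1$. For $0\le n\le m\le M$, put
$D=m-n+1$ and
\[
g(m,n)=n\log n+2n\log(D/M)-6m .
\]
We show by induction on $m$ that $F^+(m,\Lambda)\ge g(m,n)$ whenever $|\Lambda|=n$.
Taking $M=m$ then proves \eqref{eq:over}.

If $n=0$ or $n=m$, then $F^+\ge0\ge g$, by \eqref{eq:square} in the latter case.
Otherwise $2\le D\le M$. Choose $k=\lceil nD^2/M^2\rceil$. Then
\[
1\le k\le n,\qquad k-1\le D,\qquad n(k-1)/D^2\le1 .
\]
Let $(n',D')$ equal $(n,D-1)$ with probability $1-1/k$ and $(n-k,D+k-1)$ with
probability $1/k$. Thus $\E n'=n-1$, and $D'$ satisfies the hypotheses of
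\eqref{eq:drift}. Convexity of $x\log x$ and \eqref{eq:drift} give
\begin{align*}
\E[n'\log n']&\ge n\log n-\log n-1,\\
\E\Big[n'\log\frac{D'}M\Big]
&=n\,\E\log\frac{D'}M-\log\frac{D+k-1}M
\ \ge\ n\log\frac DM-1-\log\frac{2D}M .
\end{align*}
By Lemma~\ref{lem:rec} and the induction hypothesis,
\begin{align*}
F^+(m,\Lambda)&\ge\E g(m-1,n')+\log k-1\\
&\ge g(m,n)+2-2\log2+\log k-\log\frac{nD^2}{M^2}\ \ge\ g(m,n).
\end{align*}

\emph{Fewer samples than frequencies.} Fix $N\ge1$. For $0\le m\le n\le N$, put
$D=n-m+1$. We show by induction on $m$ that
\[
F^-(m,\Lambda)\ge m\big[\log(D^2/N)-3\big].
\]
Taking $N=n$ then proves \eqref{eq:under}. The case $m=0$ is trivial. For $m\ge1$ we
have $D\le N$. Choose $k=\lceil D^2/(2N)\rceil$, so that $k-1<D^2/(2N)\le D/2$. In
particular $k\le D$, which is the condition $m-1\le n-k$ of Lemma~\ref{lem:rec}. The
new value $D'$ equals $D+1$ with probability $1-1/k$ and $D+1-k$ with probability
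$1/k$, so \eqref{eq:drift} applies. Therefore
\begin{align*}
F^-(m,\Lambda)&\ge(m-1)\Big[\log\frac{D^2}N-3-\frac1N\Big]+\log\frac{D^2}{2N}-1\\
&\ge m\Big[\log\frac{D^2}N-3\Big]+1-\log2 ,
\end{align*}
which completes the induction.
\end{proof}

\begin{remark}[What is special about exponentials?]\label{rem:walsh}
Replace the exponentials by all $n$ characters of a finite abelian group of order
$n$, for example the Walsh functions. The rank of $A$ is then the number of distinct
sample points. This is about $n(1-e^{-m/n})$, so both determinants vanish with high
probability when $m$ is proportional to $n$. Boundedness and orthogonality are
therefore not enough. The proof uses the ordering of the frequencies through
\eqref{eq:jensen}.
\end{remark}

\section{From determinants to information rates}\label{sec:lower}

A step spectrum is an average of line spectra. Let $T=N/h$ for an integer $N$, and
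fix integers $0\le n_Q\le N$. Draw $b$ uniformly from $[0,1)$. Each cell $Q$ contains
exactly $N$ points of $(\Zb+b)/T$. Select $n_Q$ of them uniformly without
replacement, and give each the mass $a_Q=hS_Q/n_Q$. The mean of this random measure
is $S(\xi)\,d\xi$ on cells with $n_Q>0$, and zero elsewhere.

Write the selected frequencies as $(\lambda+b)/T$ with $\lambda\in\Lambda\subset\Zb$,
and the sampling times as $t_j=Tx_j$. Up to conjugation by a diagonal unitary matrix,
the covariance matrix of the line spectrum is $A\,\mathrm{diag}(a)A^*$. Monotonicity
and concavity of \eqref{eq:logdet} give
\begin{equation}\label{eq:lines}
2\,\E f(\{t_1,\dots,t_m\})\ge\E\log\det\big(I+A\,\mathrm{diag}(a)A^*\big).
\end{equation}
The set $\Lambda$ is independent of the $x_j$, so Theorem~\ref{thm:det} applies
conditionally on $\Lambda$.

\begin{proposition}[A gap independent of the signal power]\label{prop:lower}
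In the Gaussian model, for $\rho>0$ and $0<\delta\le1$,
\begin{equation}\label{eq:lower}
\IP\big((1+\delta)\rho\big)\ge\Phi(\rho)-\rho\Big(\log\frac1\delta+\frac{15}2\Big).
\end{equation}
\end{proposition}

\begin{proof}
By continuity, assume that $S$ is a step spectrum. By concavity in $p$, the supremum
in \eqref{eq:Phi} may be restricted to functions $p_0$ that are constant on each cell
and vanish where $S$ does. Fix such a $p_0$. Let $p=p_0$ on cells where
$\rho S\ge p_0$, and $p=0$ elsewhere. Since $\log(1+x)\le\log2+\max\{0,\log x\}$,
\begin{equation}\label{eq:trunc}
\int p\log\frac{\rho S}p\ge\int p_0\log\Big(1+\frac{\rho S}{p_0}\Big)-\rho\log2 .
\end{equation}

Put $\gamma=(1+\delta)\rho$ and $w=\int p\le\rho$. Use \eqref{eq:lines} with
$n_Q=\lfloor p_QN\rfloor$, $n=\sum_Qn_Q$ and $m=\lceil\gamma T\rceil\ge n$. We have
\[
\det\big(I+A\,\mathrm{diag}(a)A^*\big)\ge\det\mathrm{diag}(a)\,\det(A^*A),
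\]
so \eqref{eq:over} bounds the right side of \eqref{eq:lines} below by
\[
\sum_{Q:\,n_Q>0}n_Q\log\frac{hS_Qn}{n_Q}+2n\log\frac{m-n+1}m-6m .
\]
Divide by $T$ and let $N\to\infty$. By \eqref{eq:depois},
\[
2\IP(\gamma)\ge\int p\log\frac{\rho S}p+w\log\frac w\rho
+2w\log\Big(1-\frac w\gamma\Big)-6\gamma .
\]
The last three terms are at least $-\rho/e$, $2\rho\log(\delta/2)$ and $-12\rho$,
respectively. Now use \eqref{eq:trunc}, take the supremum over $p_0$, and note that
$3\log2+1/e+12<15$.
\end{proof}

\begin{proof}[Proof of the second inequality in \eqref{eq:main}]
If $\kappa=1/\delta$, it follows from Proposition~\ref{prop:lower}. Otherwise
$\kappa=\log(e+\snr)$. Put $\epsilon=1/\kappa\le1$ and $\rho'=\rho/(1+\epsilon)$.
Apply the proposition with $(\rho',\epsilon)$ in place of $(\rho,\delta)$:
\[
\IP\big((1+\delta)\rho\big)\ge\IP(\rho)
\ge\Phi(\rho')-\rho\Big(\log\kappa+\frac{15}2\Big).
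\]
By \eqref{eq:Phi-facts},
$\Phi(\rho')\ge(1-\epsilon)\Phi(\rho)\ge\Phi(\rho)-\rho/2$.
\end{proof}

\section{The lowpass spectrum attains the loss}\label{sec:lowpass}

For consecutive frequencies, the maximal minors of $A$ are Vandermonde determinants.
These are reduced by fluctuations in the density of the sample points, and each
dyadic scale of fluctuations costs a fixed amount per point. A window containing
$\ell$ points on average has fluctuations of size $\sqrt\ell$. Surplus samples absorb
them once $\sqrt\ell$ exceeds about $1/\delta$, and the noise floor limits their cost
once $\sqrt\ell$ exceeds about $\log\snr$. This suggests that the scales
$1\le\ell\le\kappa^2$ contribute. The next result makes the count precise.

\begin{proposition}[Consecutive frequencies]\label{prop:vander}
Let $s\ge1$, $0\le\delta\le1$ and $\kappa=\min\{1/\delta,\log(e+s)\}$. Let $\Lambda$
consist of $n\ge\kappa^2$ consecutive integers, and let $m=\lceil(1+\delta)n\rceil$.
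For an absolute constant $C_0$,
\begin{equation}\label{eq:vander}
\E\log\det\Big(I+\frac snAA^*\Big)\le n\,(\log s-2\log\kappa+C_0).
\end{equation}
\end{proposition}

\noindent The proof is in Appendix~\ref{app:energy}. For $\delta>0$, the choice
$s=e^{1/\delta}$ gives
\[
\E\log\det(A^*A)\le n\log n+2n\log\delta+C_0n\qquad(n\ge\delta^{-2}).
\]
Thus \eqref{eq:over} is sharp up to $O(n)$ in this range.

\begin{proof}[Proof of \eqref{eq:main-conv}]
Rescale time so that $\rho=1$, and write $s=\snr$. Then $r(t)=s\sinc t$. Samples with
unit spacing are independent, so $\Iopt(1)\ge\frac12\log(1+s)$. If $s<1$, both
$\kappa$ and $\IP(1+\delta)$ are bounded by absolute constants, and the claim is
immediate.

Let $s\ge1$. In \eqref{eq:depois}, take $T=n$ odd and $t_j=nx_j$. Let $\Lambda$ be
the $n$ consecutive integers centered at zero. The matrix $K^\circ=(s/n)AA^*$ has
entries $s\,d_n(t_i-t_j)$, where
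\[
d_n(t)=\frac{\sin\pi t}{n\sin(\pi t/n)} .
\]
The difference $|\sinc t-d_n(t)|$ is $O(1/n)$ for $|t|\le n/2$, and is
$O(1/(1+n-|t|))$ for $n/2\le|t|\le n$. Hence
\[
\E\|K-K^\circ\|_{\mathrm{HS}}^2
\le m^2s^2\int_{-n}^n\frac{n-|t|}{n^2}\,|\sinc t-d_n(t)|^2\,dt=O(s^2\log n).
\]
By \eqref{eq:lip}, replacing $K$ by $K^\circ$ changes the expected log determinant by
$o(n)$, for fixed $s$. Proposition~\ref{prop:vander} now gives
$\IP(1+\delta)\le\frac12\log s-\log\kappa+C_0/2$. This proves \eqref{eq:main-conv}
and completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{A smoothing threshold at the Landau rate}\label{sec:threshold}

By \eqref{eq:smooth}, bounds on information at two nearby rates control the smoothing
loss. Because the gaps above do not depend on the signal power, neither does the
resulting error term.

\begin{theorem}[Uniform smoothing threshold]\label{thm:threshold}
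In the Gaussian model, suppose that $S$ vanishes outside a measurable set $\Omega$ of
measure $w\in(0,\infty)$. Let $0<\delta<1$ and
$C_\delta=\frac4\delta\big(\log\frac1\delta+10\big)$. Then
\begin{equation}\label{eq:above}
\boxed{\ \E\log(1+V_\gamma)\le C_\delta\qquad\text{for }\gamma\ge(1+\delta)w.\ }
\end{equation}
If, in addition, $S$ is a positive constant on $\Omega$, then
\begin{equation}\label{eq:below}
\boxed{\ \E\log(1+V_\gamma)\ge\log\snr-C_\delta\qquad
\text{for }\gamma\le(1-\delta)w.\ }
\end{equation}
\end{theorem}

\begin{proof}
By monotonicity it suffices to treat $\gamma=(1\pm\delta)w$.

Let $\gamma=(1+\delta)w$ and $\gamma'=(1+\delta/2)w$.
Propositions~\ref{prop:upper} and~\ref{prop:lower} give
\[
\IP(\gamma)\le\frac12\int\log(1+\gamma S)\le\Phi(w)+\frac w2\log2,\qquad
\IP(\gamma')\ge\Phi(w)-w\Big(\log\frac2\delta+8\Big).
\]
By Lemma~\ref{lem:deriv},
$\frac{\delta w}4\E\log(1+V_\gamma)\le\IP(\gamma)-\IP(\gamma')$. This proves
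\eqref{eq:above}.

For a flat spectrum and $0<\alpha<w$, we claim that
\begin{equation}\label{eq:flat}
2\IP(\alpha)\ge\alpha\big[\log\snr+2\log(1-\alpha/w)-3\big].
\end{equation}
By continuity in $L^1$, assume that $\Omega$ is a finite union of cells. Use
\eqref{eq:lines} with $n_Q=N$. There are $n=wT$ lines, each of mass $\snr/n$, and
\[
\det\Big(I+\frac{\snr}nAA^*\Big)\ge\Big(\frac{\snr}n\Big)^m\det(AA^*).
\]
Now \eqref{eq:under} with $m=\lceil\alpha T\rceil$ gives \eqref{eq:flat}.

Finally, let $\gamma=(1-\delta)w$ and $\gamma'=(1-\delta/2)w$. We may assume that
$\snr\ge1$, so that $2\IP(\gamma)\le\gamma\log(2\,\snr)$. Lemma~\ref{lem:deriv} and
\eqref{eq:flat} give
\[
\frac{\delta w}2\,\E\log(1+V_\gamma)\ge2\IP(\gamma')-2\IP(\gamma)
\ge\frac{\delta w}2\log\snr-w\Big(2\log\frac2\delta+3+\log2\Big),
\]
which implies \eqref{eq:below}.
\end{proof}

\noindent Markov's inequality, and concavity of $\log(1+v)$ on $[0,\snr]$, turn
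\eqref{eq:above} into
\begin{equation}
\Pp(V_\gamma>v)\le\frac{C_\delta}{\log(1+v)}\quad(v>0),\qquad
\frac{\E V_\gamma}{\snr}\le\frac{C_\delta}{\log(1+\snr)} .
\end{equation}
The first bound says that the posterior variance is of the order of the noise
variance in probability. The second says that the normalized mean-square error tends
to zero at high SNR, uniformly over all spectra with support of measure $w$.

\section{Finite-state inputs and the exact minimax fraction}\label{sec:finite}

A general stationary process can contain hidden copies of the same symbol. A clock
designed for that process avoids reading a copy twice, while any other clock may face
a coupon-collector problem. This mechanism determines the worst case exactly.

\begin{theorem}[Minimax fraction]\label{thm:finite}
Let $\gamma,\rho>0$. In both models,
\begin{equation}\label{eq:fraction}
\IP(\gamma)\ge\big(1-e^{-\gamma/\rho}\big)\Iopt(\rho).
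\end{equation}
Moreover,
\begin{equation}\label{eq:minimax}
\boxed{\ \sup_{\Pi}\ \inf\ \frac{\cI_\Pi}{\Iopt(\rho)}=1-e^{-\gamma/\rho},\ }
\end{equation}
where the supremum is over clocks of rate $\gamma$, and the infimum is over
finite-state inputs and DMCs with $\Iopt(\rho)>0$. The value is unchanged if the
infimum is restricted to binary inputs and the noiseless channel.
\end{theorem}

\begin{proof}
Let $\Pi'$ be a clock of rate at most $\rho$, independent of $P_\gamma$, and put
$\tau=\Pi'\cap[0,T)$. Since increments of $f$ are nonnegative and nonincreasing,
\[
f(\tau)\le f(P_\gamma)+\sum_{t\in\tau}\big[f(P_\gamma+t)-f(P_\gamma)\big].
\]
Take expectations and use \eqref{eq:deriv} to get
$\E f(\tau)\le J_T(\gamma)+\rho J_T'(\gamma)$. Since $J_T(0)=0$, integration gives
$J_T(\gamma)\ge(1-e^{-\gamma/\rho})\E f(\tau)$. This proves \eqref{eq:fraction} and
the lower bound in \eqref{eq:minimax}. Appendix~\ref{app:binary} constructs, for each
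clock, binary inputs that give the upper bound.
\end{proof}

\section{Overview of results}\label{sec:overview}

In the table, $0<\delta<1$, each $O(1)$ term is absolute, and Gaussian losses are
divided by the reference rate $\rho$. The reference is the best stationary,
nonadaptive clock of that rate.

\begin{center}
\renewcommand{\arraystretch}{1.3}\small
\begin{tabular}{>{\raggedright\arraybackslash}p{0.40\textwidth}
>{\raggedright\arraybackslash}p{0.51\textwidth}}
\toprule
\textbf{Setting} & \textbf{Result}\\
\midrule
Gaussian input, Poisson rate $\rho$
& Worst-case loss $\log\log(e+\snr)+O(1)$, Theorem~\ref{thm:main}.\\
Gaussian input, Poisson rate $(1+\delta)\rho$
& Worst-case loss over all powers $\log(1/\delta)+O(1)$, Theorem~\ref{thm:main}.\\
Gaussian input, $1+\delta$ times the Landau rate
& Smoothing loss at most $C_\delta/2$, \eqref{eq:above}.\\
Flat Gaussian spectrum, $1-\delta$ times the Landau rate
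& Smoothing loss at least $(\log\snr-C_\delta)/2$, \eqref{eq:below}.\\
Finite-state input, one clock of rate $\gamma$ for all inputs
& Best guaranteed fraction $1-e^{-\gamma/\rho}$, attained by the Poisson clock,
\eqref{eq:minimax}.\\
\bottomrule
\end{tabular}
\end{center}

\section{Examples}\label{sec:examples}

\subsection{A multiband spectrum that defeats periodic sampling}

Let $q$ be odd. Let $S$ be flat on $q$ bands of width $\rho/q$, centered at $j\rho$
for $|j|\le(q-1)/2$. Periodic sampling at rate $\rho$ folds all the bands onto one,
and its information rate is
\[
\frac{\rho}{2q}\log(1+q\,\snr),
\]
which tends to zero as $q\to\infty$. The benchmark equals $\frac\rho2\log(1+\snr)$
for every $q$. Theorem~\ref{thm:main} therefore gives
\[
\IP(\rho)\ge\frac\rho2\log(1+\snr)-\rho\log\log(e+\snr)-8\rho .
\]
The same bound holds wherever the disjoint bands are placed.

\subsection{The lowpass spectrum at the Nyquist rate}

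For $q=1$, periodic sampling is optimal, and the two parts of
Theorem~\ref{thm:main} give
\[
\IP(\rho)=\frac\rho2\log\snr-\rho\log\log\snr+O(\rho),\qquad\snr\to\infty .
\]
The Poisson clock retains the leading term. To match periodic sampling, it needs its
signal-to-noise ratio multiplied by a factor of order $(\log\snr)^2$. Up to a
constant per sample, no spectrum is less favorable to the Poisson clock than this
one.

\section{Discussion \& Conclusion}\label{sec:discussion}

The Poisson clock makes information a differentiable function of the sampling rate.
The results above show what this choice costs. For finite-state inputs, it can cost a
fraction $1/e$ of the information, and every stationary clock chosen without
knowledge of the input pays as much in the worst case. For Gaussian inputs with a
spectral density, the worst-case cost is $\log\log(e+\snr)+O(1)$ nats per sample, and
any fixed amount of oversampling makes it bounded. The difference comes from
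Lemma~\ref{lem:block}, which rules out the coupon-collector behavior for
exponentials.

Two questions remain open. The converse in Section~\ref{sec:lowpass} uses the
long-range density fluctuations of the Poisson process. A clock with one uniform
point in each period suppresses those fluctuations, and we do not know whether its
loss is bounded uniformly over Gaussian spectra at equal rates. We also do not know
whether, among flat spectra of a given measure and power, the interval minimizes the
Poisson information rate exactly. At the Landau rate, Theorem~\ref{thm:main} shows
that it does so up to a constant per sample.

\appendix

\section{Logarithmic energy of a perturbed random sample}\label{app:energy}

We prove Proposition~\ref{prop:vander}. Throughout, $n\le m\le2n$, and norms of
functions are taken on $[0,1)$.

\paragraph{Expansion in Vandermonde determinants.}
Let $W$ be the $n\times n$ matrix with rows $u(j/n)$, $0\le j<n$. Since the
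frequencies are consecutive, $W^*W=nI$. By Cauchy--Binet,
\begin{equation}\label{eq:CB}
\det\Big(I+\frac snAA^*\Big)=n^{-n}\det(W^*W+sA^*A)
=n^{-n}\sum_zs^{\,n-b(z)}|\Delta(z)|^2 .
\end{equation}
Here $z$ ranges over selections of $n$ points from the $m$ sample points and the $n$
grid points, and $b(z)$ is the number of grid points selected. If the selected points
are $\theta_1,\dots,\theta_n$, then
$|\Delta(z)|=\prod_{i<j}|\chi(\theta_i)-\chi(\theta_j)|$. The sum has at most $2^{3n}$
terms.

\paragraph{Smoothing the kernel.}
Put $\eta=e^{-1/n}$. We use
\[
|1-\eta\chi(\theta)|^2\ge\eta\,|1-\chi(\theta)|^2,\qquad
\log|1-\eta\chi(\theta)|=-\sum_{k\ge1}\frac{\eta^k}k\cos(2\pi k\theta).
\]
Sum over ordered pairs of distinct points of $z$, then add and subtract the diagonal
terms. Since $1-\eta\ge1/(2n)$, we obtain
\begin{equation}\label{eq:energy}
\log|\Delta(z)|^2\le\frac n2-n\log(1-\eta)-\mathcal E(z)
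\le n\log n+2n-\mathcal E(z),
\end{equation}
where
\[
\mathcal E(z)=\sum_{k\ge1}\frac{e^{-k/n}}k\Big|\sum_{i=1}^n\chi(k\theta_i)\Big|^2 .
\]
For $y>0$, let $\psi_y(\theta)=\sum_{k\ne0}e^{-|k|y/2}\chi(k\theta)$. This is a Poisson
kernel minus one, and
\begin{equation}\label{eq:psi}
\|\psi_y\|_1\le2,\qquad\|\psi_y\|_\infty\le\frac4y,\qquad
\frac2y-1\le\|\psi_y\|_2^2=\frac2{e^y-1}\le\frac2y .
\end{equation}
Define the real functions
\[
v_y=\sum_{i=1}^n\psi_y(\cdot-\theta_i),\qquad
\phi_y=\sum_{j=1}^m\psi_y(\cdot-x_j).
\]
Parseval's identity gives
$\mathcal E(z)=\frac12\int_{1/n}^\infty\|v_y\|_2^2\,dy$.

\paragraph{Stability under deleting and inserting points.}
The selection $z$ is obtained from the sample by $d=m-n+2b(z)$ deletions and
insertions. Hence $\|\phi_y-v_y\|_1\le2d$. For real numbers $\phi,v$ and $\beta>0$,
\begin{equation}\label{eq:clip}
v^2\ge\phi^2-\frac{\phi^4}{16\beta^2}-2\beta|\phi-v| .
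\end{equation}
To see this, let $g$ be the point of $[-\beta,\beta]$ nearest to $\phi$. Then
\[
v^2\ge2vg-g^2\ge\phi^2-(\phi-g)^2-2\beta|\phi-v|,
\]
and $|\phi-g|=\max\{0,|\phi|-\beta\}\le\phi^2/(4\beta)$.

Let $Y=\kappa^2/n$, which lies in $[1/n,1]$, and choose
\[
\beta_y=\frac1{16}\Big(\frac ny\Big)^{1/2}\Big(\frac Yy\Big)^{1/4},
\qquad\text{so that}\qquad\int_0^Y\beta_y\,dy=\frac\kappa4 .
\]
Integrate \eqref{eq:clip} over the circle and over $1/n\le y\le Y$. For every
selection $z$ simultaneously,
\begin{equation}\label{eq:Xi}
\mathcal E(z)\ge\Xi-\frac{\kappa d}2,\qquad
\Xi\triangleq\frac12\int_{1/n}^Y
\Big(\|\phi_y\|_2^2-\frac{\|\phi_y\|_4^4}{16\beta_y^2}\Big)dy .
\end{equation}
The random variable $\Xi$ depends only on the sample.

\paragraph{Taking expectations.}
At each point of the circle, $\phi_y$ is a sum of $m$ independent centered variables.
For $y\ge1/n$, \eqref{eq:psi} gives
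\[
\E\|\phi_y\|_2^2\ge n\Big(\frac2y-1\Big),\qquad
\E\|\phi_y\|_4^4\le\frac{12m^2}{y^2}+\frac{32m}{y^3}\le\frac{112n^2}{y^2}.
\]
Since $\int_0^Y(y/Y)^{1/2}\,dy/y=2$, it follows that
\begin{equation}\label{eq:EXi}
\E\,\Xi\ge n\log(nY)-\frac n2-1792n\ge2n\log\kappa-1793n .
\end{equation}
Next, $\kappa\delta\le1$ and $\kappa\le n$ imply $\kappa d/2\le n+\kappa b(z)$. Also
$\kappa\le\log s+2$ and $b(z)\le n$, so $s^{-b(z)}e^{\kappa b(z)}\le e^{2n}$.
Substituting \eqref{eq:energy} and \eqref{eq:Xi} into \eqref{eq:CB} yields
\[
\log\det\Big(I+\frac snAA^*\Big)\le n\log s+(3\log2+5)\,n-\Xi .
\]
Together with \eqref{eq:EXi}, this proves \eqref{eq:vander}. \qed

\section{A binary input for a given clock}\label{app:binary}

We prove the upper bound in \eqref{eq:minimax}. Rescale time so that $\rho=1$, fix a
clock $\Pi$ of rate $\gamma$, and use the noiseless binary channel.

\paragraph{Choice of a period.}
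Only countably many numbers occur with positive probability as a difference of two
points of $\Pi$. Indeed, let $\mathcal D$ be the finite set of differences within a
bounded window. Each such number is an atom of the finite measure
$\E[\sum_{d\in\mathcal D}\delta_d/(1+|\mathcal D|)]$ for one of countably many
windows. We may therefore choose $a>1$, arbitrarily close to one, such that almost
surely no two distinct sampling times differ by an integer multiple of $a$.

\paragraph{The input.}
Fix integers $n,q\ge2$ and permutations $\pi_0,\dots,\pi_{q-1}$ of
$\{0,\dots,n-1\}$. Let $\zeta_{b,l}$, for $b\in\Zb$ and $0\le l<n$, be independent
fair bits. Divide $\R$ into slots $[ia/q,(i+1)a/q)$, and write
\[
i=(bn+j)q+c,\qquad0\le j<n,\quad0\le c<q .
\]
Call $b$ the block and $c$ the phase of the slot. On this slot set
$X^\circ_t=\zeta_{b,\pi_c(j)}$. Finally let $X_t=X^\circ_{t+U}$, where $U$ is
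independent and uniform on $[0,na)$. The process $X$ is stationary.

Samples with spacing $a$ all have the same phase and distinct pairs $(b,j)$. They read
distinct bits, so
\begin{equation}\label{eq:periodic}
\Iopt(1)\ge\frac{\log2}a .
\end{equation}

\paragraph{Information obtained by the given clock.}
Let $\mu$ be the expected number of distinct bits of $X^\circ$ read by
$\Pi\cap[0,na)$. Consider a fixed multiset $\tau$ of $m$ times. As $U$ varies, the list
of slots that they occupy takes at most $mnq+1$ values. Conditioning on this list gives
\[
f(\tau)=H(Z_\tau)\le\log(mnq+1)+(\log2)\,\E_U[\text{number of distinct bits read}].
\]
At most $T/(na)+2$ blocks meet a window of length $T$. Since $\Pi$ is stationary and
independent of $U$, it follows that
\begin{equation}\label{eq:blind}
\cI_\Pi\le\frac{\mu\log2}{na}.
\end{equation}

Now choose the permutations independently and uniformly. Let $N$ be the number of
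distinct sampling times in $[0,na)$, so that $\E N\le\gamma na$. By the choice of $a$,
the probability $\epsilon_q$ that two of these times have the same phase tends to zero
as $q\to\infty$. When the phases are distinct, the $N$ bit indices are independent and
uniform. The average of $\mu$ over the permutations is therefore at most
\[
n\,\E\big[1-(1-1/n)^N\big]+n\epsilon_q
\le n\big[1-(1-1/n)^{\gamma na}\big]+n\epsilon_q ,
\]
by Jensen's inequality. Fix permutations for which $\mu$ obeys this bound. Then
\eqref{eq:periodic} and \eqref{eq:blind} give
\[
\frac{\cI_\Pi}{\Iopt(1)}\le1-(1-1/n)^{\gamma na}+\epsilon_q .
\]
Let $q\to\infty$, then $n\to\infty$, and then $a\downarrow1$. The right side tends to
$1-e^{-\gamma}$, as required. \qed

\end{document}
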